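# The price of Fejér monotonicity in solving monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Projection methods for monotone equations, including the conjugate gradient methods used in sparse recovery, are Fejér monotone: no step increases the distance to any solution. We determine what this property costs. Let $F$ be $1/L$-cocoercive on a space of dimension at least $N+2$, with a zero within distance $R$ of the starting point. Consider a deterministic algorithm that is Fejér monotone on all such problems and evaluates $F$ only at its iterates. We prove that, however it uses its memory, its first $N$ iterates have residuals of order at least $LR/\sqrt N$ in the worst case. Thus the Krasnosel'skii–Mann iteration is optimal in this class up to a constant, and the rate $LR/N$ of Halpern's iteration is unattainable. More generally, allow trial points that differ from the current iterate by a combination of earlier values of $F$ whose coefficients have absolute sum at most $M/L$. The optimal worst-case residual over iterates and trial points then has exact order $LR/\sqrt{N\min\{1+M,N\}}$. For $M\ge1$, a hyperplane projection method attains this order on all monotone $L$-Lipschitz equations. A separate bound limits the modified Dai–Yuan method of Ahmed et al. to worst-case order $1/\sqrt N$ on monotone Lipschitz equations.

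**Keywords:** monotone equations; Fejér monotonicity; hyperplane projection; conjugate gradient method; oracle complexity

**Mathematics Subject Classification:** 47H05, 65K10, 90C60

## 1. Introduction

A sparse solution of an underdetermined system $\mathcal Au=b$ is commonly sought by solving

$$\min_u\ \tfrac12\|\mathcal Au-b\|^2+\mu\|u\|_1. \tag{1.1}$$

Splitting $u$ into positive and negative parts [2, 3] turns (1.1) into the equation

$$F(x)=\min\{x,Hx+v\}=0,\tag{1.2}$$

where $H$ is positive semidefinite. After a suitable scaling (Remark 4.2), $F$ is monotone, that is, $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$.

Many methods for finding a zero of a monotone map in a closed convex set $C$ follow Solodov and Svaiter [4]. They choose a trial point $\psi_k=x_k+\vartheta_kd_k$ and set

$$x_{k+1}=P_C\left[x_k-\phi_k\frac{F(\psi_k)^T(x_k-\psi_k)}{\|F(\psi_k)\|^2}F(\psi_k)\right],\qquad 0<\phi_k<2.\tag{1.3}$$

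Much work has gone into making this scheme faster. Xiao and Zhu [5] used conjugate gradient (CG) directions and applied them to (1.2). Ahmed et al. [1] designed a direction from the Dai–Yuan formula [6]. Jin et al. [7] added Anderson acceleration, and Hamiss et al. [8] studied spectral CG directions.

The convergence of (1.3) rests on *Fejér monotonicity* (see [1, Lemma 3.2]):

$$\|x_{k+1}-\bar x\|\le\|x_k-\bar x\|\quad\text{for every solution }\bar x.\tag{1.4}$$

The same property underlies the Krasnosel'skii–Mann (KM) iteration, the proximal point algorithm and the extragradient method [9, 10]. These three methods reduce the residual at the rate $1/\sqrt N$, where $N$ is the number of evaluations.

Faster methods exist. Halpern's iteration has rate $1/N$ for nonexpansive maps [11, 12], and anchored extragradient methods have this rate for monotone Lipschitz maps [13, 14]. The rate $1/N$ is optimal [13, 15]. These methods do not guarantee (1.4). We ask whether better directions, adaptive steps or more memory can give the faster rate while keeping (1.4).

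The closest earlier lower bounds fix the form of the iteration. Gu and Yang [16] found the exact rate of the proximal point algorithm, using a plane rotation. Contreras and Cominetti [17] proved a bound of order $1/\sqrt N$ for KM iterations with arbitrary parameters in normed spaces. Golowich et al. [18, 19] proved last-iterate bounds of this order for stationary linear methods with bounded memory. In minimization, Das Gupta et al. [20] gave examples on which classical nonlinear CG methods do no better than steepest descent. To our knowledge, no earlier result derives a bound of order $1/\sqrt N$ from (1.4) itself, allowing adaptive steps and unlimited memory.

Our contributions are as follows:

- We prove that a Fejér monotone algorithm that evaluates a cocoercive map only at its iterates cannot improve on the order $1/\sqrt N$ in dimension at least $N+2$. No form is assumed for its update.
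- For algorithms with trial points of *reach* $M$ (Definition 2.2), we prove in the same setting that the optimal residual over iterates and trial points has order
$$\frac{LR}{\sqrt{N\min\{1+M,N\}}}.$$
Hence the rate $1/N$ requires a reach of order $N$.
- For $M\ge 1$, we attain this order with a method of the form (1.3), built from the iteration of Lee and Kim [14].
- We show that no direction rule with $\|\psi_k-x_k\|=O(\|F(x_k)\|)$ improves the worst-case order of (1.3) beyond $1/\sqrt N$ on monotone Lipschitz equations. This includes the rule of [1].

Section 2 describes the model and the algorithm. Section 3 proves the matching bounds. Section 4 returns to the method of [1], and Section 5 concludes.

## 2. Motivation and algorithm

Let $\mathcal C_L$ be the class of maps $F:\mathbb R^n\to\mathbb R^n$ that are $1/L$-cocoercive:

$$(F(x)-F(y))^T(x-y)\ge L^{-1}\|F(x)-F(y)\|^2\qquad\forall x,y.$$

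Equivalently, $F=\frac L2(I-T)$ with $T$ nonexpansive. Such maps are monotone and $L$-Lipschitz, so lower bounds for $\mathcal C_L$ also hold for that larger class. We need the following classical result.

**Lemma 2.1** (Kirszbraun [21]). *Every nonexpansive map from a subset of $\mathbb R^n$ into $\mathbb R^n$ extends to a nonexpansive map on $\mathbb R^n$.*

Fix $x_0\in\mathbb R^n$ and $L,R>0$. Call $F$ *admissible* if $F\in\mathcal C_L$ and $F$ has a zero within distance $R$ of $x_0$.

**Definition 2.2.** In round $k=0,1,\dots$, an *algorithm* chooses a point $z_k$, receives $F(z_k)$, and chooses the next iterate $x_{k+1}$. Both choices are arbitrary deterministic functions of the values received so far. They may also depend on $x_0$, $L$, $R$ and the horizon $N$.

The algorithm is *Fejér monotone* if (1.4) holds for every admissible $F$, every zero $\bar x$ of $F$ and every $k$. It has *reach* $M\ge0$ if, on every admissible $F$,

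$$z_k=x_k-\sum_{j<k}\nu_{kj}F(z_j)\qquad\text{with}\qquad\sum_{j<k}|\nu_{kj}|\le\frac ML.\tag{2.1}$$

Its residual after $N$ evaluations is

$$\mathcal E_N=\min_{0\le k\le N}\min\{\|F(x_k)\|,\|F(z_k)\|\}.$$

The choice $x_{k+1}=x_k$ is allowed, so the model includes line searches and inner loops. The coefficients $\nu_{kj}$ may be adaptive and of either sign.

Reach $0$ means simply that $z_k=x_k$. This covers the KM iteration, and also projection onto the intersection of all the half-spaces found so far. The extragradient method with step at most $1/L$ has reach $1$. Scheme (1.3) with $C=\mathbb R^n$, $\vartheta_k\le1$ and $d_k=-F(x_k)+\beta_kd_{k-1}$, where $|\beta_k|\le\beta<1$, has reach $L/(1-\beta)$.

The usual slow example, a plane rotation, cannot give our lower bound. Its separating half-planes all have the solution on their boundary. Once the iterates have made slightly more than half a turn, these half-planes meet only at the solution, and an algorithm with memory can safely jump there. In Section 3 we replace the rotation by a travelling pulse that never returns.

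We first describe the method that attains the upper bound. As in the hybrid method of [22], an inner iteration finds a deep cut and an outer step projects onto it. Our inner iteration is the fast extragradient method of [14], written as a two-term recurrence for the direction. Given $x$, put $d_0=0$, $\beta_j=j/(j+1)$ and

$$w_j=x+\beta_j\Big(d_j-\frac1LF(x+d_j)\Big),\qquad d_{j+1}=-\frac1LF(w_j)+\beta_jd_j.\tag{2.2}$$

The next lemma is the potential inequality of [14]. We include its short proof.

**Lemma 2.3.** *If $F$ is monotone and $L$-Lipschitz, then for $m\ge1$,*

$$-F(x+d_m)^Td_m\ge\frac m{2L}\|F(x+d_m)\|^2.$$

*Proof.* Write $g_j=F(x+d_j)$ and $f_j=F(w_j)$. By (2.2),

$$j(d_{j+1}-d_j)=-d_{j+1}-\tfrac{j+1}Lf_j,\qquad (j+1)(d_{j+1}-d_j)=-d_j-\tfrac{j+1}Lf_j.$$

So the inequality $j(j+1)(g_{j+1}-g_j)^T(d_{j+1}-d_j)\ge0$ reads

$$(j+1)g_{j+1}^Td_{j+1}+\tfrac{(j+1)^2}Lg_{j+1}^Tf_j\le j\,g_j^Td_j+\tfrac{j(j+1)}Lg_j^Tf_j.$$

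The Lipschitz condition gives $\|g_{j+1}-f_j\|\le\|f_j-\beta_jg_j\|$, that is,

$$\tfrac{(j+1)^2}{2L}\|g_{j+1}\|^2-\tfrac{(j+1)^2}Lg_{j+1}^Tf_j\le\tfrac{j^2}{2L}\|g_j\|^2-\tfrac{j(j+1)}Lg_j^Tf_j.$$

Adding these shows that $\frac{j^2}{2L}\|g_j\|^2+jg_j^Td_j$ is nonincreasing in $j$. It vanishes at $j=0$. □

**Algorithm 1. Projection method of reach $m$**

**Input:** A point $x_0\in C$, a Lipschitz constant $L$ and an integer $m\ge1$.

**Initialization:** Set $x=x_0$.

1. Compute $d_m$ by (2.2) and set $\psi=x+d_m$.
2. Evaluate $F(\psi)$. If $F(\psi)=0$, stop.
3. Replace $x$ by $P_C\Big[x+\dfrac{F(\psi)^Td_m}{\|F(\psi)\|^2}F(\psi)\Big]$ and go to step 1.

## 3. Convergence results

### 3.1. The upper bound

**Theorem 3.1.** *Let $F$ be monotone and $L$-Lipschitz on $\mathbb R^n$, with a zero in $C$ within distance $R$ of $x_0$. Then Algorithm 1 satisfies (1.4) for every zero in $C$, and (2.1) with $M=m$. For $N\ge2m$, it finds within $N$ evaluations a trial point $\psi$, not necessarily in $C$, with*

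$$\|F(\psi)\|\le\frac{4LR}{\sqrt{mN}}.$$

*Proof.* By induction, the coefficients expressing $d_j$ through values of $F$ have absolute sum at most $j/L$, and those of $w_j-x$ have absolute sum at most $(j+1)/L$. This gives (2.1). Since $w_0=x$, each pass uses $2m$ evaluations.

By monotonicity, the half-space $\{y:F(\psi)^T(y-\psi)\le0\}$ contains every zero. By Lemma 2.3, its distance from $x$ is at least $m\|F(\psi)\|/(2L)$. Step 3 projects onto this half-space and then onto $C$. So the new iterate $x^+$ satisfies

$$\|x^+-\bar x\|^2\le\|x-\bar x\|^2-\frac{m^2}{4L^2}\|F(\psi)\|^2$$

for every zero $\bar x\in C$. Sum this over $\lfloor N/(2m)\rfloor\ge N/(4m)$ passes. □

### 3.2. The lower bound

We first show that (1.4) forces every step to use past residuals with nonnegative weights. Extension theorems serve a related purpose in performance estimation [23].

**Lemma 3.2.** *Let $F=\frac L2(I-T)$, where $T$ is an orthogonal matrix, and let $\|x_0\|\le R$. On this problem, every Fejér monotone algorithm satisfies $\|x_{k+1}\|\le\|x_k\|$ and*

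$$x_{k+1}=x_k-\sum_{j\le k}\lambda_{kj}F(z_j)\qquad\text{for some }\lambda_{kj}\ge0.$$

*Proof.* The first claim holds because $F(0)=0$. Let $y$ satisfy $F(z_j)^Ty\le0$ for all $j\le k$. Then

$$\|Tz_j-y\|^2-\|z_j-y\|^2=2(z_j-Tz_j)^Ty\le0.$$

So the map that fixes $0$ and $y$ and sends each $z_j$, $j\le k$, to $Tz_j$ is well defined and nonexpansive. Extend it to $\widetilde T$ by Lemma 2.1.

The map $\widetilde F=\frac L2(I-\widetilde T)$ is admissible, vanishes at $y$, and agrees with $F$ at $z_0,\dots,z_k$. The algorithm therefore produces the same $x_k$ and $x_{k+1}$ on $\widetilde F$, whence $\|x_{k+1}-y\|\le\|x_k-y\|$. Replacing $y$ by $ty$ and letting $t\to\infty$ gives $(x_k-x_{k+1})^Ty\le0$. Farkas' lemma completes the proof. □

**The hard problem.** Assume for now that $1+M\le N$. We use two small absolute constants. First $\theta\in(0,\frac12)$ is fixed, and then $\kappa\in(0,\theta)$ is taken sufficiently small in terms of $\theta$. The symbols $C_0$ and $O(\cdot)$ denote absolute constants, independent of $\theta$ and $\kappa$, and $C_0$ may change from line to line. Set

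$$h=\frac{\kappa}{\sqrt{N(1+M)}},\qquad\delta=(1+M)h,\qquad A=(N+1)h.$$

Then

$$h\le\delta\le\kappa,\qquad\delta A\le2\kappa^2.\tag{3.1}$$

Let $\mathcal P_k$ be the real span of the functions $e^{jhs}$, $0\le j\le k$, of a complex variable $s$. Give the $(N+2)$-dimensional space $\mathcal P=\mathcal P_{N+1}$ the Euclidean norm

$$\|p\|^2=\frac1{2\pi}\int_{\mathbb R}|p(i\omega)|^2\,\frac{e^{-\omega^2}+2\theta^2}{1+\omega^2}\,d\omega.$$

Multiplication by $e^{hs}$ is an isometry from $\mathcal P_N$ into $\mathcal P$. Extend it to an orthogonal map $T$ of $\mathcal P$. Take $F=(I-T)/h$, so that $L=2/h$, and start from the constant function $x_0=1$. Then

$$F(p)=-\sigma p\quad\text{for }p\in\mathcal P_N,\qquad\text{where }\sigma(s)=\frac{e^{hs}-1}h.\tag{3.2}$$

Under the Fourier transform, $x_0$ is a pulse and $T$ translates it by $h$. We will show that using outdated residuals with positive weights tends to increase the norm. Fejér monotonicity therefore leaves the algorithm little choice but to carry the pulse along almost unchanged.

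Put $K(s)=e^{s^2}/(1-s^2)$ and

$$\rho(\tau)=\frac1{2\pi}\int_{\mathbb R}e^{-i\tau\omega}K(i\omega)\,d\omega.$$

This is the convolution of $\frac12e^{-|t|}$ with the Gaussian density $G(t)=e^{-t^2/4}/(2\sqrt\pi)$. In particular, $\rho(0)<\frac12$ and $\|x_0\|^2=\rho(0)+\theta^2<1$. Define

$$\Gamma=\{1\}\cup\{2+i\omega:|\omega|\le\delta^{-3/4}\},$$

$$\Phi(f)=\frac e2f(1)+\frac1{2\pi}\int_{|\omega|\le\delta^{-3/4}}f(2+i\omega)K(2+i\omega)\,d\omega.$$

All functions to which we apply $\Phi$ satisfy $f(\bar s)=\overline{f(s)}$, so $\Phi(f)$ is real. Since $|K(s)|\le e^{8-|s|^2}$ on $\operatorname{Re}s=2$,

$$|f(s)|\le|s|^4e^{|s|^2/2}\text{ on }\Gamma\quad\Longrightarrow\quad|\Phi(f)|\le C_0.\tag{3.3}$$

**Lemma 3.3.** *There is an absolute constant $c_0>0$, independent of $\theta$, such that the following hold for sufficiently small $\kappa$.*

1. *If $p\in\mathcal P$ and $\operatorname{Re}s\ge1$, then $|p(s)|\le\theta^{-1}|s|e^{A\operatorname{Re}s}\|p\|$.*
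2. *If $p\in\mathcal P$ and $a\ge0$, then $|\Phi(e^{-as}p)|\le(\sqrt{\rho(0)}+\theta^2)\|p\|$.*
3. *We have $\Phi(1)\ge\rho(0)-\theta^2$, $\Phi(se^{-s})\ge c_0$, and*
$$\Phi\big(s(e^{-\tau(s-1)}-1)\big)\ge c_0\min\{\tau,1\}\qquad\forall\tau\ge0.$$

*Proof.* The function $p(s)e^{-As}/(1+s)$ is the Laplace transform of some $g\in L^2(0,\infty)$, a combination of right translates of $e^{-t}\mathbf 1_{t>0}$. Plancherel's theorem gives $\|g\|_{L^2}^2\le\|p\|^2/(2\theta^2)$. By the Cauchy–Schwarz inequality, the transform has modulus at most $\|p\|/(2\theta)$ when $\operatorname{Re}s\ge1$. Since $|1+s|\le2|s|$ there, part 1 follows.

Let $\Phi_\infty$ be defined like $\Phi$, with the integral taken over all real $\omega$. The only pole of $K$ in the strip $0\le\operatorname{Re}s\le2$ is $s=1$, with residue $-e/2$. Hence, for entire $f$ of polynomial growth in this strip,

$$\Phi_\infty(f)=\frac1{2\pi}\int_{\mathbb R}f(i\omega)K(i\omega)\,d\omega.\tag{3.4}$$

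If $|f(s)|\le|s|^2$ on $\operatorname{Re}s=2$, then

$$|\Phi_\infty(f)-\Phi(f)|\le C_0\exp(-\delta^{-3/2}/2).\tag{3.5}$$

By (3.4) and Cauchy–Schwarz, $|\Phi_\infty(e^{-as}p)|\le\sqrt{\rho(0)}\,\|p\|$. By part 1, (3.5) and $2A\le1/\delta$, the truncation error is at most

$$C_0\theta^{-1}\exp(\delta^{-1}-\delta^{-3/2}/2)\|p\|.$$

Since $\delta\le\kappa$, this is at most $\theta^2\|p\|$ for small $\kappa$. This proves part 2.

By (3.4) and $\rho'(0)=0$,

$$\Phi_\infty(1)=\rho(0),\quad\Phi_\infty(se^{-\tau s})=-\rho'(\tau),\quad\Phi_\infty\big(s(e^{-\tau(s-1)}-1)\big)=-e^\tau\rho'(\tau).$$

For $\tau>0$,

$$-\rho'(\tau)=\frac12\int_0^\infty e^{-t}\big(G(\tau-t)-G(\tau+t)\big)\,dt>0.$$

Also $\rho''(0)<0$, and the definition of $\Phi_\infty$ gives $-e^\tau\rho'(\tau)=e/2+O(e^{-\tau})$. So $-e^\tau\rho'(\tau)\ge6c_0\min\{\tau,1\}$ for some absolute $c_0>0$. Part 3 now follows from (3.5) and the inequality

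$$|e^{-\tau(s-1)}-1|\le2|s|\min\{\tau,1\}\qquad(\operatorname{Re}s\ge1,\ \tau\ge0).\tag{3.6}$$

□

Run a Fejér monotone algorithm of reach $M$ on this problem. By Lemma 3.2, (2.1), (3.2) and induction, $x_k,z_k\in\mathcal P_k$ for $k\le N$, and

$$x_{k+1}=x_k+\sigma\sum_{j\le k}\lambda_{kj}z_j,\qquad z_k=x_k+\sigma\sum_{j<k}\nu_{kj}z_j,\tag{3.7}$$

where $\lambda_{kj}\ge0$ and $\sum_j|\nu_{kj}|\le\delta/2$. For small $\kappa$ and all $s\in\Gamma$,

$$\delta|s|\le\tfrac14,\qquad|\sigma(s)|\le2|s|,\qquad|\sigma(s)-s|\le\delta|s|^2.\tag{3.8}$$

Evaluate (3.7) at $s=1$. By induction, $x_k(1)\ge1$ is nondecreasing and

$$|z_k(1)-x_k(1)|\le2\delta\,x_k(1).\tag{3.9}$$

Indeed, the induction hypothesis gives $0<z_j(1)\le2x_k(1)$ for $j<k$. This yields (3.9), and then $x_{k+1}(1)\ge x_k(1)$. Equality holds only if all $\lambda_{kj}$ vanish, in which case $x_{k+1}=x_k$.

Define the *position* of $x_k$ by $a_k=\log x_k(1)$. Lemma 3.3(1) gives $a_N\le A+\log(1/\theta)$. So (3.1) implies, for small $\kappa$,

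$$\delta a_N\le\theta^2.\tag{3.10}$$

Join $x_0,\dots,x_N$ by line segments. For $a\in[0,a_N]$, let $X_a$ be the unique point of this path with $X_a(1)=e^a$. By convexity, $\|X_a\|\le\|x_0\|$. Put

$$q_a(s)=e^{-as}X_a(s),\qquad\hat z_k(s)=e^{-a_ks}z_k(s),\qquad Q_a(s)=\max_{0\le a'\le a}|q_{a'}(s)|.$$

Thus $q_0=1$, and $q_a$ describes the pulse in a frame moving with it. For $a_k<a<a_{k+1}$ and $j\le k$, define probability weights, delays and a mean delay by

$$\pi_j=\frac{\lambda_{kj}z_j(1)}{\sum_{l\le k}\lambda_{kl}z_l(1)},\qquad\tau_j=a-a_j,\qquad D(a)=\delta+\sum_j\pi_j\min\{\tau_j,1\}.$$

Let $B(a)=\int_0^aD$ be the accumulated delay, with $B(a)=0$ for $a<0$. The next lemma shows that $B$ controls the change of shape.

**Lemma 3.4.** *For $s\in\Gamma$, $k\le N$ and all but finitely many $a\in[0,a_N]$,*

$$|\hat z_k-q_{a_k}|\le2\delta|s|Q_{a_k},\tag{3.11}$$

$$\partial_aq_a=s\sum_j\pi_j\big(e^{-\tau_j(s-1)}q_{a-\tau_j}-q_a\big)+O(\delta|s|^2Q_a).\tag{3.12}$$

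*If $\theta$ is sufficiently small, then for every $a\in[0,a_N]$ with $B(a)\le\theta$ we have $Q_a\le e^{|s|^2/2}$ and*

$$|q_a-q_{a'}|\le C_0|s|^2e^{|s|^2/2}\big(B(a)-B(a')\big)\qquad(0\le a'\le a).\tag{3.13}$$

*Proof.* By (3.7),

$$\hat z_k=q_{a_k}+\sigma\sum_{j<k}\nu_{kj}e^{-(a_k-a_j)s}\hat z_j.$$

The exponentials have modulus at most $1$. Induction and (3.8) therefore give (3.11), together with $|\hat z_k|\le2Q_{a_k}$.

On $(a_k,a_{k+1})$ we have

$$\partial_aX_a=e^a\frac{x_{k+1}-x_k}{x_{k+1}(1)-x_k(1)}=e^a\,\frac{\sigma(s)}{\sigma(1)}\sum_j\pi_j\frac{z_j(s)}{z_j(1)}.$$

Consequently,

$$\partial_aq_a=-sq_a+\sum_j\pi_je^{-\tau_j(s-1)}\frac{\sigma(s)\hat z_j(s)}{\sigma(1)\hat z_j(1)}.$$

By (3.8), (3.9) and (3.11), the last fraction equals $sq_{a_j}+O(\delta|s|^2Q_a)$. This proves (3.12).

From (3.12) we first obtain $|\partial_aq_a|\le C_0|s|Q_a$. Combined with the trivial bound $2Q_a$, this gives

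$$|q_{a-\tau}-q_a|\le C_0|s|Q_a\min\{\tau,1\}\qquad(0\le\tau\le a).$$

Inserting this and (3.6) into (3.12) yields

$$|\partial_aq_a|\le C_0|s|^2D(a)Q_a.$$

Gronwall's inequality gives $Q_a\le\exp(C_0|s|^2B(a))$, which is at most $e^{|s|^2/2}$ when $B(a)\le\theta$ and $\theta$ is small. Integrating the last display gives (3.13). □

The key step is that delay cannot accumulate.

**Lemma 3.5.** *If $\theta$ is a sufficiently small absolute constant, then $B(a_N)<\theta$.*

*Proof.* Otherwise $B(a^*)=\theta$ for some $a^*\le a_N$. For $a\le a^*$, write

$$e^{-\tau(s-1)}q_{a-\tau}-q_a=(e^{-\tau(s-1)}-1)+(e^{-\tau(s-1)}-1)(q_{a-\tau}-1)+(q_{a-\tau}-q_a).$$

Multiply by $s$ and apply $\Phi$. By Lemma 3.3(3), the first term contributes at least $c_0\min\{\tau,1\}$. By (3.3), (3.6) and (3.13), the second contributes $O(\theta\min\{\tau,1\})$ and the third contributes $O(B(a)-B(a-\tau))$. Moreover,

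$$B(a)-B(a-\tau)\le B(a)-B(a-\sqrt\theta)+\sqrt\theta\min\{\tau,1\}.$$

For $\tau\le\sqrt\theta$ this follows from the monotonicity of $B$. For $\tau>\sqrt\theta$ it follows from $B(a)\le\theta$. Hence (3.12) gives

$$\frac d{da}\Phi(q_a)\ge(c_0-C_0\sqrt\theta)D(a)-C_0\big(B(a)-B(a-\sqrt\theta)\big)-C_0\delta.$$

Integrate over $[0,a^*]$, using (3.10) and

$$\int_0^{a^*}\big(B(a)-B(a-\sqrt\theta)\big)\,da=\int_{a^*-\sqrt\theta}^{a^*}B(a)\,da\le\theta^{3/2}.$$

We obtain

$$\Phi(q_{a^*})-\Phi(1)\ge c_0\theta-C_0\theta^{3/2}.\tag{3.14}$$

On the other hand, $\|X_{a^*}\|\le\|x_0\|$ and Lemma 3.3(2) give

$$\Phi(q_{a^*})\le\big(\sqrt{\rho(0)}+\theta^2\big)\sqrt{\rho(0)+\theta^2}\le\rho(0)+2\theta^2.$$

By Lemma 3.3(3), the left side of (3.14) is thus at most $3\theta^2$. This is a contradiction for small $\theta$. □

We can now prove the main result.

**Theorem 3.6.** *There is an absolute constant $c>0$ with the following property. Let $N\ge1$, $M\ge0$, $L,R>0$, $n\ge N+2$ and $x_0\in\mathbb R^n$.*

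1. *There is an admissible affine map $F$ on which every Fejér monotone algorithm of reach $M$ has*
$$\mathcal E_N\ge\frac{c\,LR}{\sqrt{N\min\{1+M,N\}}}.$$
2. *There is a Fejér monotone algorithm of reach $M$ that, on every admissible $F$, has*
$$\mathcal E_N\le\frac{7\,LR}{\sqrt{N\min\{1+M,N\}}}.$$

*Proof.* (1) The statement is invariant under rigid motions and under rescaling of $x$ and $F$. So it suffices to treat one choice of $L$, $R$ and $x_0$. We may also take $n=N+2$. In higher dimensions we extend $T$ by the identity, and Lemma 3.2 and (2.1) keep all points in the original subspace.

**Case 1.** $1+M\le N$. Use the problem constructed above, with $R=\|x_0\|<1$. Let $p$ be $x_k$ or $z_k$, where $k\le N$. By Lemmas 3.4 and 3.5,

$$e^{-a_ks}p(s)=1+O\big(\theta|s|^2e^{|s|^2/2}\big)\qquad\text{on }\Gamma.$$

By (3.3), (3.8) and Lemma 3.3(3), for small $\theta$,

$$\Phi\big(e^{-(a_k+1)s}\sigma p\big)=\Phi(se^{-s})+O(\theta)\ge c_0/2.$$

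Since $\sqrt{\rho(0)}+\theta^2<1$, Lemma 3.3(2) bounds the left side by $\|\sigma p\|=\|F(p)\|$. Using $L=2/h$ and $R<1$, we conclude that

$$\|F(p)\|\ge\frac{c_0}2\ge\frac{c_0}4hLR=\frac{c_0\kappa}4\cdot\frac{LR}{\sqrt{N(1+M)}}.$$

**Case 2.** $1+M>N$. Here the example of Park and Ryu [15] suffices. Take

$$T(\xi_0,\dots,\xi_{N+1})=(-\xi_{N+1},\xi_0,\dots,\xi_N),\qquad x_0=\frac{(1,\dots,1)}{\sqrt{N+2}},$$

and $F=I-T$, so that $L=2$ and $R=1$. Then $F(x_0)=(2,0,\dots,0)/\sqrt{N+2}$. By Lemma 3.2 and (2.1), each $x_k$ and $z_k$ with $k\le N$ equals $p(T)x_0$ for a polynomial $p$ of degree at most $N$ whose coefficients sum to $1$. Its residual $p(T)F(x_0)$ is the coefficient vector of $p$ multiplied by $2/\sqrt{N+2}$. The norm of this residual is at least $2/\sqrt{(N+1)(N+2)}\ge1/(2N)$.

(2) If $M\ge1$ and $N\ge2$, apply Theorem 3.1 with $C=\mathbb R^n$ and

$$m=\min\{\lfloor M\rfloor,\lfloor N/2\rfloor\}\ge\tfrac13\min\{1+M,N\},$$

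and note that $4\sqrt3<7$. Otherwise use the KM iteration $x_{k+1}=x_k-F(x_k)/L$, which has reach $0$. Cocoercivity gives

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\|F(x_k)\|^2/L^2.$$

So $\mathcal E_N\le LR/\sqrt{N+1}$, which suffices because here $\min\{1+M,N\}\le2$. □

Thus, when the dimension is unrestricted and $LR/\epsilon$ is large, the optimal number of evaluations for reaching residual $\epsilon$ in this class is

$$\Theta\left(\frac{LR}\epsilon+\frac1{1+M}\Big(\frac{LR}\epsilon\Big)^2\right).$$

**Corollary 3.7.** *Let $n\ge N+2$. Suppose a deterministic algorithm evaluates a nonexpansive map $T$ only at its iterates, and never increases the distance to any fixed point, whatever $T$ is. Then there is an affine isometry $T$, with a fixed point within distance $R$ of $x_0$, such that*

$$\|x_k-Tx_k\|\ge cR/\sqrt N\qquad\text{for all }k\le N.$$

*The same bound holds, for some maximal monotone operator, for Fejér monotone algorithms that evaluate a fixed resolvent $J$ only at their iterates, with $\|x_k-Jx_k\|$ as the residual. Hence the KM iteration and the proximal point algorithm are optimal in these classes up to an absolute constant.*

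*Proof.* Apply Theorem 3.6 with $M=0$. The maps $I-T$ form the class $\mathcal C_2$, and the maps $I-J$ form the class $\mathcal C_1$ [9]. □

**Remark 3.8.** The hard problem does not depend on the algorithm. So the lower bound also holds for randomized algorithms that satisfy Definition 2.2 for each value of the random seed. It concerns the iterates and evaluation points only. It does not restrict a further output, such as an average, that is subject to neither (1.4) nor (2.1).

## 4. Application to the modified Dai–Yuan method

Many CG directions are known to be bounded in norm, but need not satisfy (2.1). Since (1.3) uses one cut at a time, the classical plane rotation handles all of them.

**Theorem 4.1.** *Let $N\ge1$, $M\ge0$ and $L,R>0$. There is a monotone $L$-Lipschitz map on $C=\mathbb R^2$, with its zero at distance $R$ from $x_0$, that has the following property. For any trial points with $\|\psi_k-x_k\|\le M\|F(x_k)\|/L$ and any $\phi_k\in(0,2)$, the iteration (1.3) satisfies*

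$$\min\{\|F(x_k)\|,\|F(\psi_k)\|\}\ge\frac{LR}{5(1+M)\sqrt N}\qquad\text{for all }k\le N.$$

*Proof.* Translate so that $\|x_0\|=R$. Put $\eta=1/(2(1+M)\sqrt N)$ and $F(\xi_1,\xi_2)=\eta L(-\xi_2,\xi_1)$. Then $\|F(x)\|=\eta L\|x\|$, so

$$\|\psi_k-x_k\|\le M\eta\|x_k\|\le\|x_k\|/2.$$

The separating line $\ell_k$ passes through both $\psi_k$ and $0$. Therefore

$$\|x_{k+1}\|^2=\|x_k\|^2-\phi_k(2-\phi_k)\operatorname{dist}(x_k,\ell_k)^2\ge(1-M^2\eta^2)\|x_k\|^2.$$

Since $NM^2\eta^2\le\frac14$, we get $\|x_k\|\ge\sqrt3R/2$ and $\|\psi_k\|\ge\sqrt3R/4$ for $k\le N$. Multiply by $\eta L$ and use $\sqrt3/8>1/5$. □

The method of [1] has $\vartheta_k\le1$. In terms of its parameters $\gamma$ and $t$, the estimates (3.9) and (3.10) of [1] give

$$\|d_k\|\le\Big(1+\frac2\gamma+\frac{1+t}{\gamma^2}\Big)\|F(x_k)\|.$$

By Theorem 4.1, it needs $\Omega(\epsilon^{-2})$ iterations in the worst case on monotone Lipschitz equations, for every fixed choice of parameters. So the bound on $d_k$ that is used to prove convergence also rules out acceleration. Algorithm 1 keeps the projection step and lets the direction grow. With $m$ of order $LR/\epsilon$, it needs $O(LR/\epsilon)$ evaluations.

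**Remark 4.2.** For the map (1.2), $x-F(x)=\max\{(I-H)x-v,0\}$. Hence $F\in\mathcal C_2$ when $\|H\|\le2$, and Theorem 3.1 applies. This can always be arranged, because multiplying $H$ and $v$ by the same positive number does not change the zeros.

Some scaling is needed in [1, Remark 1.1]; see [24] for the general theory. With one unknown and $\mathcal A^2=g>4$, the Jacobian of $F$ equals $\begin{pmatrix}g&-g\\0&1\end{pmatrix}$ on an open set. Its quadratic form at $(1,2)$ is $4-g<0$, so $F$ is not monotone.

## 5. Conclusions

For algorithms that evaluate a cocoercive map only at their iterates, Fejér monotonicity raises the dimension-free worst-case cost from order $LR/\epsilon$ to order $(LR/\epsilon)^2$. Neither memory nor adaptivity avoids this. Trial points of reach $M$ reduce the cost by a factor of order $1+M$, and no more, until the unrestricted optimum is reached.

Two questions remain open. Theorem 3.6 allows unlimited reuse of cuts but bounds the coefficients of the trial steps, while Theorem 4.1 bounds only their length but uses one cut at a time. We have not settled the case of length-bounded trial steps with unlimited reuse of cuts. Also, our hard problems are not of the special form (1.2), so the price of Fejér monotonicity on that subclass may be different.
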